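# DOUBLING THE BIAS REDUCTION OF VARIABLE LOCATION AND SCALE KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones, McKay and Hu (1994, *Ann. Inst. Statist. Math.*, **46**, 521–535) varied both the location and the scale of a non-negative kernel, obtaining bias of order $h^4$ from two free functions and of order $h^6$ from four. We ask how much bias the same functions can remove if none of their freedom is left unused. We treat ideal estimators with symmetric, rapidly decreasing kernels, on a compact interval near which the density is positive and infinitely differentiable. Two functions give $O(h^6)$ bias for every such density if and only if the kernel has kurtosis less than 3. For every symmetric beta kernel, including Epanechnikov's, four functions give $O(h^{10})$. More generally, for these kernels $m$ location terms and $m$ scale terms give $O(h^{4m+2})$, in place of the known $O(h^{2m+2})$, and this order cannot be improved unless the density is analytic.

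*Key words and phrases:* Bias reduction, data sharpening, Hankel determinant, kurtosis, variable bandwidth.

## 1. Introduction

Given an i.i.d. sample $X_1,\ldots,X_n$ from a univariate density $f$, the variable location and scale kernel estimator is

$$\tilde f(x)=n^{-1}\sum_{i=1}^n h^{-1}\gamma(X_i)K[h^{-1}\gamma(X_i)\{x-X_i-h^2G(X_i)\}].\tag{1.1}$$

Here $K$ is a symmetric probability density, so that $\tilde f$ is a density too. We call (1.1) an *$m$-term estimator* when

$$\gamma=\sum_{j=0}^{m-1}h^{2j}\alpha_j,\qquad G=\sum_{j=0}^{m-1}h^{2j}A_j,\tag{1.2}$$

where the $2m$ functions $\alpha_j,A_j$ may depend on $f$ but not on the bandwidth $h$.

Abramson (1982) obtained $O(h^4)$ bias from $\alpha_0$ alone, and Samiuddin and El-Sayyad (1990) did so from $A_0$ alone. Jones, McKay and Hu (1994), henceforth JMH, combined the two devices. They found infinitely many one-term estimators with $O(h^4)$ bias and infinitely many two-term estimators with $O(h^6)$ bias. Giné and Sang (2010) proved that pilot-estimated scale versions of both kinds attain the corresponding minimax rates. Location variation has since been developed as data sharpening (Choi and Hall (1999)) and score debiasing (Epstein *et al.* (2025)), and Hall and Minnotte (2002) took it to arbitrary order.

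In these constructions each new power of $h^2$ in (1.2) cancels one more term of the bias, so $m$ terms give $O(h^{2m+2})$. Location and scale are alternative ways of making the same cancellation, and half of the functions are to spare. Can the spare functions be used to cancel the *next* $m$ terms?

JMH briefly examined the case $m=1$ with a normal kernel, met an obstruction, and doubted that a more general treatment would help. We know of no later work on this case, and of none on $m\ge2$. The difficulty is that there is no longer a recursion. There are $2m$ coupled nonlinear differential equations in $2m$ unknowns, and a solution must keep the bandwidth positive and finite across the whole interval of estimation.

In Section 3 we show that, for $m=1$, the equations can be solved for every smooth positive density exactly when $K$ has kurtosis below 3. The normal kernel thus lies on the boundary, on the side of failure. In Section 4 we solve the equations for general $m$ when an $m\times m$ determinant of the cumulants of $K$ is positive. For the symmetric beta kernels this holds for all $m$, and $4m+2$ is the exact order that can be guaranteed. Section 2 sets up the equations, and the longer proofs are in the Appendix.

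Like JMH, we study ideal estimators and do not treat pilot estimation. All results concern a compact interval near which $f$ is positive and infinitely differentiable.

## 2. Basic formulae and technicalities

Fix a compact interval $I$ of positive length. Throughout, "smooth" means infinitely differentiable, and we assume the following.

A(I) The density $f$ is smooth and positive on a neighbourhood of $I$.

A(II) $K$ is a symmetric probability density with unit variance, and $|u|^kK(u)$ is bounded for each $k\ge0$.

A(III) The $\alpha_j$ and $A_j$ are smooth and bounded, with bounded derivatives of each order, and $\inf\alpha_0>0$.

Condition A(III) plays the part of clipping. Any smooth functions defined near $I$, with $\alpha_0>0$, can be modified away from $I$ so as to satisfy it. It is therefore enough to construct them near $I$.

Let $Z$ have density $K$, and write $\tau_k=EZ^k$ and $\mu_j=E(h^2G+hZ/\gamma)^j$. The expansion of McKay (1993) and JMH, which extends that of Hall (1990), is

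$$E\tilde f=\sum_{j<l}\frac{(-1)^j}{j!}(f\mu_j)^{(j)}+O(h^l),\tag{2.1}$$

uniformly on $I$. Proposition A.1 verifies it for every $l$ under our conditions. The summands in (1.1) are non-negative, of size $O(h^{-1})$ and of bounded mean, so the variance is $O\{(nh)^{-1}\}$.

Put $t=h^2$ and $D=d/dx$. Write $fA_j=U_j'$ and $U=\sum_{j<m}t^jU_j$. Collecting powers of $t$ in (2.1) gives, for every $N$,

$$E\tilde f-f=\sum_{k<N}h^{2k+2}\mathcal B_k''+O(h^{2N+2}),\tag{2.2}$$

where $\mathcal B_k$ is the coefficient of $t^k$ in the formal series

$$\mathcal B=-U+\sum_{p+2q\ge2}\frac{(-1)^p\tau_{2q}}{p!\,(2q)!}\,t^{p+q-1}D^{p+2q-2}\{f^{1-p}(DU)^p\gamma^{-2q}\}.\tag{2.3}$$

Our aim is to make $\mathcal B_0,\ldots,\mathcal B_{2m-1}$ affine functions of $x$.

The kernel enters through the formal series

$$\phi(\zeta)=\sum_{k\ge0}\frac{\tau_{2k}}{(2k)!}\zeta^k,\qquad \chi(\zeta)=\frac{\phi(\zeta)-1}{\zeta},\qquad \frac{\phi'(\zeta)}{\phi(\zeta)}=\sum_{j\ge0}c_j(-\zeta)^j.$$

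In terms of the cumulants $\kappa_j$ of $K$, we have $c_j=(-1)^j\kappa_{2j+2}/\{2(2j+1)!\}$. Define

$$H_m=\det(c_{i+j+1})_{0\le i,j<m}.$$

In particular, $c_0=1/2$ and $H_1=(3-\tau_4)/12$.

We need two properties of (2.3). First, suppose that $f,\gamma,U$ are constant in $x$, and perturb them by $e^{\lambda x}(\dot f,\dot\gamma,\dot U)$. Terms with $p\ge2$ do not contribute to first order, and the first-order change in $\mathcal B$ is $e^{\lambda x}$ times

$$\gamma^{-2}\chi(\zeta)\dot f-2f\gamma^{-3}\phi'(\zeta)\dot\gamma-\phi(\zeta)\dot U,\qquad \zeta=t\lambda^2/\gamma^2.\tag{2.4}$$

Second, give $D^if$ the weight $i$, and give $D^i\alpha_j$ and $D^iU_j$ the weight $i+2j$. The term in (2.3) with factor $t^{p+q-1}$ contains $2(p+q-1)$ differentiations. Hence $\mathcal B_k$ is a polynomial in these variables, $1/f$ and $1/\alpha_0$, homogeneous of weight $2k$.

For $N\ge m$ and $k<N$, it follows that $D^{2(N-k)}\mathcal B_k$ is affine in the variables of weight $2N$, namely $D^{2N}f$, $D^{2(N-j)}\alpha_j$ and $D^{2(N-j)}U_j$. Their coefficients depend only on $f$ and $\alpha_0$, so they can be read off from (2.4). They are, respectively, the coefficients of $t^k$ in

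$$\alpha_0^{-2}\chi(t/\alpha_0^2),\qquad -2f\alpha_0^{-3}t^j\phi'(t/\alpha_0^2),\qquad -t^j\phi(t/\alpha_0^2).\tag{2.5}$$

## 3. Achieving $O(h^6)$ bias with two functions

**THEOREM 3.1.** *Let $K$ satisfy* A(II).

(i) *If $\tau_4<3$, then every $f$ satisfying* A(I) *has a one-term estimator with bias $O(h^6)$ uniformly on $I$.*

(ii) *If $\tau_4\ge3$, then there is an $f$ satisfying* A(I) *for which no one-term estimator has bias $o(h^4)$ at every point of $I$.*

Write $g=\alpha_0^{-2}$, $s=f'/f$ and $\delta=\tau_4-3$. From (2.3),

$$\mathcal B_0=\tfrac12fg-U_0,\qquad \mathcal B_1=\tfrac1{24}\tau_4(fg^2)''-\tfrac12(gU_0')'+\tfrac12(U_0')^2/f.$$

The $h^2$ bias vanishes if and only if, for some constant $J$,

$$A_0=\{(fg)'+J\}/(2f).\tag{3.1}$$

Substitution shows that the $h^4$ bias then vanishes if and only if

$$\delta(fg^2)''+3f\{(g')^2-g^2s'\}+6Jgs+3J^2/f=L\tag{3.2}$$

for some affine function $L$.

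*Aside.* The calculation in Section 3 of JMH is the case $\delta=J=0$, $L\equiv0$, which has no solution where $s'<0$. The constants matter even for the normal kernel. The log concave density $f(x)=\frac34\operatorname{sech}^4x$ satisfies (3.2), whatever the kernel, with $g=\cosh^2x$, $J=0$ and $L\equiv9$. A proof of (ii) must therefore exclude every choice of $J$ and $L$.

When $\delta\ne0$, set

$$\nu=\frac3{2\delta}-\frac12,\qquad g=f^\nu v,\qquad r=v'/v.$$

This removes $s'$, and (3.2) becomes

$$2\delta r'+Q(r,s)=\frac{L-6Jgs-3J^2/f}{fg^2},\tag{3.3}$$

where

$$Q(r,s)=\delta(2r+3s/\delta)^2+3(r+\nu s)^2=(4\delta+3)r^2+\frac{9(\delta+1)}{\delta}rs+\frac{3\tau_4^2}{4\delta^2}s^2.$$

PROOF OF THEOREM 3.1. For (i), take $J=0$, $L\equiv1$ and $w=\log v$. On a compact interval slightly larger than $I$, we have to solve

$$w''=F(x,w,w'),\qquad F(x,w,r)=\frac{Q(r,s)-f^{-3/\delta}e^{-2w}}{2|\delta|}.\tag{3.4}$$

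We use the following form of Nagumo's theorem (De Coster and Habets (2006), Chapter II). Suppose that $F$ is continuous and is $O(1+r^2)$ for bounded $w$. If $C^2$ functions $w_-\le w_+$ satisfy

$$w_-''\ge F(x,w_-,w_-'),\qquad w_+''\le F(x,w_+,w_+'),$$

then the equation has a solution between them on the whole interval.

The constant $w_-=-M$ satisfies the first inequality for large $M$. Since the coefficient of $s^2$ in $Q$ is positive, $Q(r,s)\ge-Cr^2$ for some $C$. Choose $\eta>0$ so that $C\eta x^2\le|\delta|$ on the interval, and let $w_+=M-\eta x^2/2$. Then

$$Q(w_+',s)-2|\delta|w_+''\ge|\delta|\eta,$$

and this exceeds $f^{-3/\delta}e^{-2w_+}$ for large $M$. Thus (3.4) has a solution, which is smooth because $F$ is. Together with (3.1), it gives the required estimator.

Part (ii) is Proposition A.2, after an affine change of $x$. □

## 4. Achieving $O(h^{10})$ bias with four functions, and beyond

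**THEOREM 4.1.** *Let $m\ge1$, and let $K$ satisfy* A(II) *and $H_m>0$. Then every $f$ satisfying* A(I) *has an $m$-term estimator with bias $O(h^{4m+2})$ uniformly on $I$. For $m\ge3$, it is enough that $H_m\ne0$.*

With $h=n^{-1/(8m+5)}$, the mean squared error of this ideal estimator is $O(n^{-(8m+4)/(8m+5)})$. For $m=2$, which is precisely the family $\gamma=\alpha(1+h^2\beta)$, $G=A+h^2B$ of JMH, the rate $n^{-12/13}$ becomes $n^{-20/21}$.

The case $m=1$ is Theorem 3.1(i). Subsections 4.1 and 4.2 give the proof for $m\ge2$.

### 4.1 *An approximate solution*

We introduce an auxiliary parameter $\varepsilon>0$, which will eventually be fixed independently of $h$. Let $\mathcal B_k^\varepsilon$ be $\mathcal B_k$ with every $D$ replaced by $D_\varepsilon=\varepsilon\,d/dx$. By homogeneity,

$$\mathcal B_k[\varepsilon^{-2j}\alpha_j,\varepsilon^{-2j}U_j]=\varepsilon^{-2k}\mathcal B_k^\varepsilon[\alpha_j,U_j].\tag{4.1}$$

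It therefore suffices to make $\mathcal B_0^\varepsilon,\ldots,\mathcal B_{2m-1}^\varepsilon$ constant for a single value of $\varepsilon$.

At $\varepsilon=0$ the series (2.3) reduces to $-U+f/(2\gamma^2)$. This is constant in $x$ if

$$U=0,\qquad \gamma=f^{1/2}\Gamma(t),\qquad \Gamma(t)=\prod_{i=1}^{m-1}(1-y_it),\tag{4.2}$$

for any real $y=(y_1,\ldots,y_{m-1})$. The choice (4.2) is Abramson's square root law with a reparametrised bandwidth. The purpose of $\Gamma$ is to make the later bias terms respond to small changes in the $\alpha_j$.

To measure that response, freeze $f$ at a constant value and put $z=-\lambda^2/f$. At (4.2), with $\dot f=0$, the expression (2.4) is

$$-\phi(-zt/\Gamma^2)\{\dot U+2f^{-1/2}R\,\dot\gamma\},\qquad R=\sum_{j\ge0}c_j(zt)^j\Gamma^{-2j-3}=\sum_{k\ge0}\rho_kt^k.\tag{4.3}$$

Regard this as a linear map from pairs $(\dot U,\dot\gamma)$ of polynomials of degree less than $m$ to series modulo $t^{2m}$. Multiplication by $\phi(-zt/\Gamma^2)$ has determinant one, and $\dot U$ accounts for the first $m$ coefficients. The determinant of the map is therefore $\pm(2f^{-1/2})^mP(z;y)$, where

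$$P(z;y)=\det(\rho_{i+j+1})_{0\le i,j<m}.$$

Each $\rho_k$ is a homogeneous polynomial of degree $k$ in $(z,y)$, in which $z^k$ has coefficient $c_k$. Hence $P$ is homogeneous of degree $m^2$, and $z^{m^2}$ has coefficient $H_m$. By Proposition A.3, we can fix a real $y$ such that

$$P(0;y)\ne0\quad\text{and every positive root of }P(\cdot\,;y)\text{ is simple.}\tag{4.4}$$

### 4.2 *An exact solution*

Replace $f$ by a smooth positive function on a half-line $(-\infty,x_1]$ which agrees with $f$ on a neighbourhood of $I$ and is constant to the left of some $x_0$. The equations are local, so it does not matter that this function is not a density.

Let $d_k$ be the coefficient of $t^k$ in $1/(2\Gamma^2)$. We want to solve $\mathcal B^\varepsilon_k=d_k$ for $k<2m$. These equations have different orders, so we first consider

$$(1+D_\varepsilon)^{2(2m-k)}(\mathcal B_k^\varepsilon-d_k)=0,\qquad 0\le k<2m.\tag{4.5}$$

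The highest derivatives of the unknowns here are $D_\varepsilon^{2(2m-j)}\alpha_j$ and $D_\varepsilon^{2(2m-j)}U_j$. By (2.5), their coefficient matrix is invertible if the series $\zeta^j\phi$ and $\zeta^j\phi'$, $j<m$, are linearly independent modulo $\zeta^{2m}$. Dividing by $\phi$ shows that this is the condition $H_m\ne0$.

Thus (4.5) is equivalent to a first order system

$$\varepsilon W'=F(W,x,\varepsilon),$$

where $W$ lists $D_\varepsilon^i\alpha_j$ and $D_\varepsilon^iU_j$ for $i<2(2m-j)$. The function $F$ is smooth where $\alpha_0>0$, and depends on $(x,\varepsilon)$ only through the quantities $\varepsilon^if^{(i)}(x)$.

Let $W_0(x)$ have the undifferentiated entries given by (4.2), with all other entries zero. The vector field $F(\cdot,x,0)$ is that of the system with $f$ frozen at $f(x)$, so $F(W_0(x),x,0)=0$. Its Jacobian $M(x)$ at this point is the companion matrix of the linearisation of that system. By (4.3) and (4.5), the characteristic polynomial of $M(x)$ is a non-zero multiple of

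$$(1+\lambda)^{2m(2m+1)}P\{-\lambda^2/f(x);y\}.$$

The eigenvalues are therefore $-1$ and $\pm\{-f(x)z\}^{1/2}$, where $z$ runs through the roots of $P$. The signs of their real parts do not depend on $x$. By (4.4), none is zero and the purely imaginary ones are simple.

Proposition A.4 now provides, for small $\varepsilon$, a smooth solution of (4.5) on the whole half-line with $W-W_0=O(\varepsilon)$ uniformly. In particular, $\alpha_0$ is bounded away from zero, and each $\mathcal B_k^\varepsilon-d_k$ is bounded. But (4.5) makes $\mathcal B_k^\varepsilon-d_k$ a polynomial times $e^{-x/\varepsilon}$, and such a function is bounded as $x\to-\infty$ only if it vanishes.

Fixing $\varepsilon$ and applying (4.1) and (2.2) completes the proof of Theorem 4.1. □

### 4.3 *The exact order for beta kernels*

The symmetric beta kernels of unit variance are

$$K(u)\propto\{1-u^2/(2\omega)\}^{\omega-3/2},\qquad u^2<2\omega,\quad \omega\ge3/2.$$

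The values $\omega=3/2,\,5/2,\,7/2,\,9/2$ give the uniform, Epanechnikov, biweight and triweight kernels.

**THEOREM 4.2.** *Let $K$ be a symmetric beta kernel, let $m\ge1$, and let $f$ satisfy* A(I). *Then some $m$-term estimator has bias $O(h^{4m+2})$ uniformly on $I$. If an $m$-term estimator has bias $o(h^{4m+2})$ at every point of $I$, then $f$ is real analytic in the interior of $I$.*

PROOF. The coefficient of $\zeta^k$ in $\phi$ is

$$\phi_k=\frac{(\omega/2)^k}{k!\,\omega(\omega+1)\cdots(\omega+k-1)}.$$

The product formula for the Bessel function $J_{\omega-1}$, whose zeros are real (Watson (1944), Chapter XV), gives $\phi(\zeta)=\prod_{k\ge1}(1+a_k\zeta)$ with infinitely many distinct, summable $a_k>0$. Hence $c_j=\sum_ka_k^{j+1}$. For real $\xi\neq0$,

$$\sum_{i,j<m}c_{i+j+1}\xi_i\xi_j=\sum_ka_k^2\Big(\sum_{i<m}\xi_ia_k^i\Big)^2>0.$$

So $H_m>0$, and Theorem 4.1 applies.

For the second assertion, we first show that the $2m+1$ series $\chi$, $\zeta^j\phi'$ and $\zeta^j\phi$, $j<m$, are linearly independent modulo $\zeta^{2m+1}$. Their coefficients of $\zeta^k$ are $\phi_{k+1}$, $(k+1-j)\phi_{k+1-j}$ and $\phi_{k-j}$, with $\phi_i=0$ for $i<0$. For all $k\ge0$,

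$$\phi_{k+1-j}/\phi_{k+1}=\prod_{i=0}^{j-1}(2/\omega)(k+1-i)(\omega+k-i).$$

After division by $\phi_{k+1}$, the three coefficients are thus polynomials in $k$ of exact degrees $0$, $2j+1$ and $2j+2$. Each degree from $0$ to $2m$ occurs once, so no non-trivial combination vanishes at all of $k=0,\ldots,2m$.

Now suppose that the bias is $o(h^{4m+2})$ on $I$. By (2.2), with $N=2m+1$,

$$D^{2(N-k)}\mathcal B_k=0,\qquad 0\le k<N.$$

Treat these as $N$ equations for the $N$ functions $f,\alpha_j,U_j$. By (2.5) and the independence just proved, they can be solved for the highest derivatives. The resulting differential system has an analytic right-hand side, so its solutions, and $f$ in particular, are analytic. □

These results concern orders of magnitude. For $m\ge2$ the factors $\varepsilon^{-2j}$ in (4.1) may make the constants large, and we claim no gain in small samples. The normal kernel has $H_m=0$ for all $m$. Theorem 3.1 shows that doubling can fail for it when $m=1$, and we have not settled its behaviour for $m\ge2$.

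## Appendix

We begin with the bias expansion.

**PROPOSITION A.1.** *Under* A(I)–A(III), *the expansion* (2.1) *holds uniformly on $I$ for every $l$.*

PROOF. The part of $K$ on $|u|>h^{-1/2}$ contributes at most $Ch^{-1}\sup_{|u|>h^{-1/2}}K(u)$ to $E\tilde f$. This is smaller than any power of $h$.

For $|u|\le h^{-1/2}$, put $\Delta_u=h^2G+hu/\gamma$. This function and each of its derivatives is $O\{h(1+|u|)\}$. For small $h$ and $0\le\theta\le1$, the map $x\mapsto x+\theta\Delta_u(x)$ is therefore a diffeomorphism close to the identity. Let $T_\theta$ be the induced transformation of densities. By a change of variable, the remaining part of $E\tilde f$ is

$$\int_{|u|\le h^{-1/2}}K(u)\,T_1f\,du.$$

Integration against a test function shows that, near $I$,

$$\partial_\theta^jT_\theta f=(-D)^jT_\theta(f\Delta_u^j).$$

Taylor's theorem in $\theta$ then gives, uniformly on $I$,

$$T_1f=\sum_{j<l}(-D)^j(f\Delta_u^j)/j!+O\{h^l(1+|u|)^l\}.$$

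Integrating against $K$ and restoring the negligible tails of its moments yields (2.1). □

The counterexample for Theorem 3.1(ii) is a staircase. The idea is that a steep step forces $g$ to be small, while $g$ cannot be small at both ends of both inner plateaus.

**PROPOSITION A.2.** *Let $\delta\ge0$. Let $\theta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Suppose that, on a neighbourhood of $[0,4]$,*

$$f(x)\propto\exp\Big[\sum_{i=1}^3\theta\{(x-i)/\eta\}\Big].$$

*If $\eta>0$ is small enough, then* (3.2) *has no positive $C^2$ solution on $[0,4]$, for any constant $J$ and affine $L$.*

PROOF. Suppose that there are solutions along a sequence $\eta\to0$. Positive constants $c,C,C_1$ will not depend on $\eta$.

Equation (3.2) is preserved when $(f,J,L)$ is multiplied by a constant, so we may take the constant of proportionality in $f$ to be one. It is also preserved by $(g,J,L)\mapsto(\lambda g,\lambda J,\lambda^2L)$, so we may assume that

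$$J^2+\sup_{[0,4]}|L|\le1.\tag{A.1}$$

Call the intervals $[i,i+\eta]$ *steps* and the four remaining intervals *plateaus*. We have $|s|\le C/\eta$ and $|s'|\le C/\eta^2$, with $s=0$ on the plateaus.

*Part 1: every solution satisfying* (A.1) *has $g\le C\eta$ on the steps.* By Gronwall's inequality applied to $\eta+g$, it suffices to prove that on each step

$$|g'|\le C(1+g/\eta),\qquad \min g\le C\eta.\tag{A.2}$$

If $\delta=0$, the first bound is immediate from (3.2). At some point of the step $s'\le-c/\eta^2$. There (3.2) gives $cg^2/\eta^2\le C(1+g/\eta)$, which proves the second bound.

If $\delta>0$, then $Q$ is positive definite and $v$ is comparable to $g$. Equation (3.3), together with $v''/v=r'+r^2$, gives

$$2\delta r'\le-cs^2+Cv^{-2},\qquad 2\delta v''/v\le-r^2+C(s^2+v^{-2}).\tag{A.3}$$

In particular, $v''<0$ wherever $|v'|>C_1(1+|s|v)$.

Suppose that $|s|\le\sigma$ on $[x,y]$. If $v'(x)<-C_1\{1+\sigma v(x)\}$, then $v$ and $v'$ both decrease to the right of $x$, so this inequality persists and $v$ is concave on $[x,y]$. Positivity then forces $|v'(x)|\le v(x)/(y-x)$. Reflecting the argument, we have in all cases

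$$\begin{aligned}-v'(x)&\le C_1\{1+\sigma v(x)\}+v(x)/(y-x),\\ v'(y)&\le C_1\{1+\sigma v(y)\}+v(y)/(y-x).\end{aligned}\tag{A.4}$$

Use (A.4) with $\sigma=C/\eta$ on intervals joining a point of the step to $0$ and to $4$. This gives $|v'|\le C(1+v/\eta)$, and hence the first bound in (A.2).

Next use (A.4) with $\sigma=0$ on the two adjacent plateaus. With $\mu$ the minimum of $v$ on the step, this gives $r(i)-r(i+\eta)\le C(1+1/\mu)$. Integrating the first inequality of (A.3) over the step, we obtain

$$c/\eta\le C(1+1/\mu+\eta/\mu^2).$$

Hence $\mu\le C\eta$ for small $\eta$, which proves (A.2).

*Part 2: the plateaus.* If $J=0$ and $L\equiv0$, Part 1 would apply to every positive multiple of $g$, which is impossible. We may therefore assume equality in (A.1) and, passing to a subsequence, that $(J,L)$ has a non-zero limit.

On a plateau, (3.2) reads

$$2\delta gg''=(2\delta+3)\{\Lambda-(g')^2\},\qquad \Lambda=\frac{L-3J^2/f}{(2\delta+3)f},\tag{A.5}$$

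and $\Lambda$ is affine. The two inner plateaus carry different values of $f$. If $\Lambda$ tended to zero on both, then $J$ and $L$ would tend to zero. Fix an inner plateau on which the limit of $\Lambda$ is not identically zero, and a subinterval $I_0$, independent of $\eta$, on which $|\Lambda|\ge c$. By Part 1, $g=O(\eta)$ and $g'=O(1)$ at both ends of this plateau.

If $\delta=0$, then $(g')^2=\Lambda$. A non-negative affine function that is not identically zero has no interior zero, so $g$ is monotone on the plateau. It changes by at least $c^{1/2}|I_0|$, contradicting its size at the ends.

If $\delta>0$, put $k=2+3/\delta$ and $\mathcal H=g^k\{(g')^2-\Lambda\}$. By (A.5),

$$\mathcal H'=-\Lambda'g^k.$$

So $\mathcal H$ is monotone. It is $O(\eta^k)$ at both ends, and hence throughout. It follows that $|g'|\le C$ wherever $g\ge\eta$, and that $|\Lambda'|\int g^k=O(\eta^k)$.

We claim that $\max g\to0$ on the plateau. If $\Lambda'$ has a non-zero limit, this follows from the last two bounds. Otherwise $\Lambda$ tends to a non-zero constant, and at an interior maximum of $g$ we have $g^k|\Lambda|=|\mathcal H|=O(\eta^k)$.

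Finally, at points of $I_0$ where $(g')^2\le c/2$, equation (A.5) shows that $g''$ has the sign of $\Lambda$ and that $|g''|\ge kc/(4\max g)\to\infty$. These points therefore form at most one interval, whose length tends to zero. Thus $|g'|>(c/2)^{1/2}$ on an interval of length at least $|I_0|/3$, contradicting $\max g\to0$. □

The next proposition supplies the polynomial $\Gamma$. The Wronskian device in its proof is a classical one from Padé approximation.

**PROPOSITION A.3.** *If $m=2$ and $H_2>0$, or if $m\ge3$ and $H_m\ne0$, then* (4.4) *holds for some real $y$.*

PROOF. Let $m=2$. Since $(1-t)^{-3}=1+3t+6t^2+10t^3+\cdots$, we have

$$P(0;1)=c_0^2(3\cdot10-6^2)<0.$$

If the quartic $P(z;1)$ had both a positive and a negative multiple root, it would be $H_2$ times the square of a real quadratic, and so non-negative at $0$. Since $P(z;-1)=P(-z;1)$, one of $y=\pm1$ satisfies (4.4).

Now let $m\ge3$, and allow $y$ to be complex. We shall prove that $P_0(y)=P(0;y)$ is a non-zero polynomial with no repeated factor.

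This suffices. A repeated factor of the homogeneous polynomial $P$ would be homogeneous, and setting $z=0$ would give a repeated factor of $P_0$ of the same degree. So $P$ has no repeated factor. By Gauss's lemma its discriminant with respect to $z$ is a non-zero polynomial in $y$. Any real $y$ at which neither this discriminant nor $P_0$ vanishes satisfies (4.4).

Write $[t^k]$ for the coefficient of $t^k$. Up to the factor $c_0^m$, $P_0$ is the determinant of the symmetric bilinear form

$$\langle b,\tilde b\rangle=[t^{2m-1}]\,b\tilde b\,\Gamma^{-3}$$

on polynomials of degree less than $m$. A polynomial $b\ne0$ lies in the kernel of this form exactly when

$$b\,\Gamma^{-3}=a+O(t^{2m})\tag{A.6}$$

for some polynomial $a$ of degree less than $m$. Necessarily $a\neq0$.

Suppose that (A.6) holds and that $3\deg\Gamma\ge m$. Let $\Gamma_*$ be the product of the distinct linear factors of $\Gamma$, and put

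$$S=\Gamma_*\Gamma^3\{a(b\Gamma^{-3})'-a'b\Gamma^{-3}\}=\Gamma_*(ab'-a'b-3ab\,\Gamma'/\Gamma).$$

This is a polynomial. It is non-zero, for otherwise $b$ would be a multiple of $a\Gamma^3$, whose degree is at least $m$. By (A.6) and a count of degrees,

$$t^{2m-1}\text{ divides }S,\qquad \deg S\le2m-3+\deg\Gamma_*.\tag{A.7}$$

We draw two consequences.

First, (A.7) is impossible if $\deg\Gamma_*=1$. Since $3(m-2)\ge m$, it follows that $P_0\ne0$ when $\Gamma=(1-t)^{m-1}$ or $\Gamma=(1-t)^{m-2}$. Thus $P_0$ does not vanish identically on any of the hyperplanes $y_i=y_j$ or $y_i=0$.

Second, suppose that the $y_i$ are distinct and non-zero, so that $\Gamma_*=\Gamma$. For $b\ne0$ in the kernel, let $\xi(b)$ be the gradient in $y$ of $\langle b,b\rangle$ with $b$ held fixed. By (A.6),

$$\xi_i(b)=3[t^{2m-2}]\frac{ab}{1-y_it}=3y_i^{2m-2}a(1/y_i)\,b(1/y_i).\tag{A.8}$$

If $\xi(b)=0$, then $\Gamma$ divides $ab$, and hence $t^{2m-1}\Gamma$ divides $S$. This contradicts (A.7), so $\xi(b)\ne0$.

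Suppose now that $\Psi^2$ divides $P_0$, with $\Psi$ irreducible. By the first consequence, a generic point of the hypersurface $\Psi=0$ has distinct non-zero coordinates. Choose such a point at which $\nabla\Psi\ne0$ and near which the form has constant rank along the hypersurface.

If the kernel there is spanned by a single $b$, Jacobi's formula for the derivative of a determinant makes $\nabla P_0$ a non-zero multiple of $\xi(b)$. This is impossible, since $\nabla P_0=0$ on the hypersurface.

So the kernel has dimension at least two. By constancy of rank, each $b$ in it extends smoothly to kernel vectors along the hypersurface. Differentiating $\langle b,b\rangle=0$ shows that $\xi(b)$ annihilates the tangent space, and hence is a multiple of $\nabla\Psi$. Choose $i$ with $\partial\Psi/\partial y_i\ne0$, and then choose $b\ne0$ in the kernel with $b(1/y_i)=0$. By (A.8), $\xi_i(b)=0$. Therefore $\xi(b)=0$, a contradiction. □

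Our last proposition is a singular perturbation argument of a familiar kind; compare Flatto and Levinson (1955). We give the proof because purely imaginary eigenvalues must be allowed.

**PROPOSITION A.4.** *Let $W_0(x)$ be smooth on $(-\infty,x_1]$. Let $F(W,x,\varepsilon)$ be smooth near the set $\{(W_0(x),x,0)\}$ and vanish on it. Suppose that neither $F$ nor $W_0$ depends on $(x,\varepsilon)$ for $x\le x_0$.*

*Suppose also that $M(x)=F_W(W_0(x),x,0)$ is invertible, that its numbers of eigenvalues with negative, zero and positive real part are constant, and that those with zero real part are simple.*

*Then, for small $\varepsilon>0$, the equation $\varepsilon W'=F(W,x,\varepsilon)$ has a smooth solution on $(-\infty,x_1]$ with $\sup|W-W_0|=O(\varepsilon)$.*

PROOF. Since $M$ is invertible, matching powers of $\varepsilon$ determines smooth functions $W_1,W_2$, zero for $x\le x_0$, such that

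$$\bar W=W_0+\varepsilon W_1+\varepsilon^2W_2$$

satisfies the equation with error $O(\varepsilon^3)$. The error is zero for $x\le x_0$.

The spectral projections of $M$ for the two open half-planes, and for the individual imaginary eigenvalues, are smooth in $x$. Choosing smooth bases of their ranges gives a real invertible matrix $S(x)$, constant for $x\le x_0$, with

$$S^{-1}MS=T=\operatorname{diag}(T_-,T_0,T_+).$$

Here $T_0$ is skew-symmetric, and $T_-$ and $T_+$ have their spectra in the left and right half-planes respectively. Putting $W=\bar W+SV$ turns the equation into

$$\varepsilon V'=TV+\mathcal N(V,x),$$

where $|\mathcal N(0,x)|\le C\varepsilon^3\,1\{x\ge x_0\}$, and $\mathcal N$ has Lipschitz constant $C\varepsilon$ on $|V|\le\varepsilon$.

Solutions of $\varepsilon V'=T_0V$ have constant length. Solutions of $\varepsilon V'=T_-V$ decay forwards at an exponential rate of at least $c/\varepsilon$. To see this, let $\Pi(x)$ be the positive definite solution of $T_-^\top\Pi+\Pi T_-=-\mathrm{Id}$. For small $\varepsilon$,

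$$\varepsilon(V^\top\Pi V)'=-|V|^2+\varepsilon V^\top\Pi'V\le-|V|^2/2.$$

Solutions for $T_+$ decay backwards in the same way.

Use the norm $\|V\|=\sup_xe^{4C(x_1-x)}|V(x)|$, which dominates the supremum norm. Define a right inverse $\mathcal G$ of $\varepsilon\,d/dx-T$ by variation of constants, integrating from $-\infty$ in the blocks $T_-$ and $T_0$, and from $x_1$ in the block $T_+$. For small $\varepsilon$, the block $T_0$ contributes at most $1/(4C\varepsilon)$ to $\|\mathcal G\|$, and the other two contribute $O(1)$.

The map $V\mapsto\mathcal G\mathcal N(V,\cdot)$ therefore has Lipschitz constant at most $\frac14+O(\varepsilon)$ on the ball $\|V\|\le\varepsilon$. It sends $0$ to an element of norm $O(\varepsilon^2)$. For small $\varepsilon$ it is a contraction of this ball, and its fixed point gives the required solution. □
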